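\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\tL}{\widetilde L}
\newcommand{\tP}{\widetilde\Pi}
\newcommand{\tO}{\widetilde\Omega}

\begin{document}

\title{On the minimal number of sensors for the regional gradient observability of time fractional diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, for every measurable subregion $\omega$ and in every dimension $n$, the least number of zone sensors that make a Riemann--Liouville time fractional diffusion system gradient observable in $\omega$. The number is one whenever $\omega$ is not dense in the domain, even if the eigenvalue multiplicities are unbounded. A generic sensor supported in an arbitrarily small neighborhood of $\omega$ is then strategic. For interior subregions we construct such a sensor from which an initial gradient of smoothness $s$, with zero residual gradient, is recovered at noise level $\varepsilon$ with error $(\log\frac1\varepsilon)^{-s/n+o(1)}$. When $\omega$ contains a ball, no finite family of zone sensors achieves a better exponent. Applications on the square and the disc give a strategic sensor in closed form and show that the geometric hypotheses cannot be dropped.
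\end{abstract}

\section{Introduction}

Transport in media that trap particles for long times is commonly modeled by diffusion equations with a time derivative of order $\alpha\in(0,1]$. The state of such a process is usually accessible through a few sensors only, and one would like to know how many are needed. On the whole domain the answer is classical for $\alpha=1$: it is the largest multiplicity of an eigenvalue (\cite{Fattorini}; \cite{Sakawa}; \cite{EJP}). On a square, or on the tori considered in \cite{Markus}, no finite number is enough.

Often only the initial gradient in a subregion $\omega$ is wanted. This problem was studied for normal diffusion in \cite{ZB}, and for the Riemann--Liouville system by Ge, Chen and Kou \cite{GCK}. The main theorem of \cite{GCK} describes gradient $\omega$-strategic sensors by an infinite system of linear equations. For $n=1$ it gives a rank test, which includes the requirement that there be at least as many sensors as the largest multiplicity. Zguaid, El Alaoui and Torres \cite{ZET} gave the same statements for the Caputo derivative; see also \cite{AlS}. These works do not determine how the number of sensors depends on $\omega$, and they give no error rate for noisy data. Rates for a single point sensor are known for the heat equation on an interval (\cite{DZ}; \cite{Choulli}) and, for product data, on boxes with simple spectrum (\cite{Choulli}).

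The goal of this paper is to answer both questions for zone sensors. We first put the criterion of \cite{GCK} in a correct form, and then prove the following.
\begin{itemize}
\item The least number of gradient $\omega$-strategic sensors is given by formula \eqref{count}. It is the largest multiplicity when $\omega$ is the whole domain, but it is \emph{one} for every $\omega$ that is not dense. The sensor may be supported in any neighborhood of $\overline\omega$ (Theorem~\ref{main}).
\item For interior subregions, one such sensor gives logarithmic stability with exponent $s/n$ (Theorem~\ref{upper}).
\item No finite family of zone sensors, wherever it is placed, improves this exponent (Theorem~\ref{lower}). The two bounds differ by a power of $\log\log\frac1\varepsilon$.
\end{itemize}
We are not aware of these results even for $\alpha=1$.

Several ideas are borrowed. The count uses Rado's theorem on transversals \cite{Rado}. The stable sensor is a rapidly decreasing series of iterated right inverses, as in the construction of hypercyclic vectors (\cite{Rolewicz}; \cite{GS}). A related way of packing many experiments into one measurement appears in \cite{HLYZ}. Localization by finite propagation speed comes from \cite{CGT}, and the lower bound is a dimension count in the spirit of \cite{Mandache} and \cite{KRS}.

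Section~\ref{s2} sets up the problem. Strategic sensors are counted in Section~\ref{s3}, and the reconstruction error is estimated in Section~\ref{s4}. Examples follow in Section~\ref{s5}.

\section{Problem formulation and preliminaries}\label{s2}

This section fixes the system and the notion of observability, and collects the tools used later.

\subsection{Problem formulation}

Let $\Omega\subset\R^n$ be a bounded connected open set with Lipschitz boundary. Let $L=-\operatorname{div}(a\nabla)$ with Dirichlet conditions, where the matrix $a(x)$ is symmetric, Lipschitz and uniformly positive definite. All function spaces are real, and $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2$. For $0<\alpha\le1$ and $b>0$ consider
\begin{equation}\label{sys}
{}_0D_t^\alpha y(t)=-Ly(t)\quad(0<t\le b),\qquad \lim_{t\to0^+}{}_0I_t^{1-\alpha}y(t)=y_0,
\end{equation}
where ${}_0D_t^\alpha$ and ${}_0I_t^{1-\alpha}$ are the Riemann--Liouville derivative and integral.

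Let $0<\mu_1<\mu_2<\cdots$ be the distinct eigenvalues of $L$, with eigenspaces $Y_j$, multiplicities $r_j$ and orthogonal projections $P_j$. For a finite set $J$ and $R>0$ put
\[
Y_J=\bigoplus_{j\in J}Y_j,\qquad \Pi_R=\sum_{\mu_j\le R^2}P_j,\qquad \|u\|_s^2=\sum_j\mu_j^s\|P_ju\|^2 .
\]
Then $\|\cdot\|_1$ and $\|\cdot\|_{-1}$ are equivalent norms on $H_0^1(\Omega)$ and $H^{-1}(\Omega)$, whose pairing is written $\langle\cdot,\cdot\rangle$.

A zone sensor $(D,f)$ is identified with the function $f\in L^2(D)$, extended by zero to $\Omega$. For $y_0\in H^{-1}(\Omega)$, the sensors $f=(f_1,\dots,f_p)$, $p\geq1$, give the outputs
\begin{equation}\label{out}
z_i(t)=(y(t),f_i)=t^{\alpha-1}\sum_jE_{\alpha,\alpha}(-\mu_jt^\alpha)\langle y_0,P_jf_i\rangle ,
\end{equation}
where $E_{\alpha,\alpha}(\zeta)=\sum_{k\ge0}\zeta^k/\Gamma(\alpha k+\alpha)$. We write $z=Ky_0$. By \cite[Chapter 1]{Podlubny}, the Laplace transform of $t^{\alpha-1}E_{\alpha,\alpha}(-\mu t^\alpha)$ at $\lambda>0$ is $(\lambda^\alpha+\mu)^{-1}$, and
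\begin{equation}\label{sector}
|E_{\alpha,\alpha}(-\zeta)|\le C(1+|\zeta|)^{-1}\qquad(|\arg\zeta|\le\pi/4).
\end{equation}
Hence the absolute values of the terms in \eqref{out} add up to at most $Ct^{\alpha/2-1}\|y_0\|_{-1}\|f_i\|$, and $z_i\in L^1(0,b)$. The function $E_{\alpha,\alpha}(-x)=-\alpha\frac{d}{dx}E_{\alpha,1}(-x)$ is completely monotone \cite{Pollard}. Taylor's formula therefore gives
\begin{equation}\label{taylor}
\Big|E_{\alpha,\alpha}(-x)-\sum_{k<N}\frac{(-x)^k}{\Gamma(\alpha k+\alpha)}\Big|\le \frac{x^N}{\Gamma(\alpha N+\alpha)}\le 2x^N\qquad(x\ge0).
\end{equation}

\subsection{Definitions and characterizations}

Let $\omega\subseteq\Omega$ be measurable with positive measure. The operator denoted by $\nabla^*p_\omega^*$ in \cite{GCK} is
\[
T:(L^2(\omega))^n\to H^{-1}(\Omega),\qquad \langle Tg,u\rangle=\int_\omega g\cdot\nabla u\,dx .
\]
Let $V_\omega$ be its range. Let $\mathcal G_\omega$ be the closure of $\{\nabla u|_\omega:u\in H_0^1(\Omega)\}$ in $(L^2(\omega))^n$, so that $\Ker T=\mathcal G_\omega^\perp$.

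\begin{defn}\label{def}
The sensors $f$ are \emph{gradient $\omega$-strategic} if $KT$ is injective on $\mathcal G_\omega$, or equivalently if $K$ is injective on $V_\omega$.
\end{defn}

In \cite{GCK} injectivity is required on all of $(L^2(\omega))^n$. The two definitions agree if $\Ker T=\{0\}$, for instance when $n=1$ and $|\Omega\setminus\omega|>0$. Otherwise no sensors at all satisfy the literal requirement of \cite{GCK}. This happens whenever $n\ge2$ and $\omega$ contains a ball, because of divergence-free fields. Definition~\ref{def} discards only the fields orthogonal to all gradients.

The initial states with zero residual gradient, which are those reconstructed in \cite{GCK}, form the space
\[
G_\omega=\{y_0\in H_0^1(\Omega):\nabla y_0=0\text{ a.e. in }\Omega\setminus\omega\}.
\]

\begin{prop}\label{crit}
Let $X_\omega(f)\subseteq\mathcal G_\omega$ be the closed span of the fields $\nabla P_jf_i|_\omega$. The following are equivalent, whatever $\alpha$ and $b$ are.
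\begin{enumerate}
\item[(1)] The sensors $f$ are gradient $\omega$-strategic.
\item[(2)] If $y\in V_\omega$ and $\langle y,P_jf_i\rangle=0$ for all $i,j$, then $y=0$.
\item[(3)] $X_\omega(f)=\mathcal G_\omega$.
\end{enumerate}
When they hold, $K$ is also injective on $G_\omega$.
\end{prop}

\begin{proof}
We use the Laplace transform as in \cite{SY}. Let $y\in H^{-1}(\Omega)$ and $Ky=0$ on $(0,b)$. By \eqref{sector} the series \eqref{out} is analytic for $t>0$, so it vanishes on $(0,\infty)$. Transforming term by term gives
$\sum_j\langle y,P_jf_i\rangle/(\zeta+\mu_j)=0$ for $\zeta>0$. This series is meromorphic in the plane, so its residues $\langle y,P_jf_i\rangle$ vanish. The converse is clear, and thus (1) and (2) are equivalent. Since $\langle Tg,P_jf_i\rangle=\int_\omega g\cdot\nabla P_jf_i$, so are (2) and (3).

For $y_0\in G_\omega$ we have $Ly_0=T(a\nabla y_0|_\omega)\in V_\omega$ and $\langle Ly_0,P_jf_i\rangle=\mu_j(y_0,P_jf_i)$. This gives the last claim.
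\end{proof}

\subsection{An example}

Let $\Omega=(0,\pi)$, $L=-d^2/dx^2$ and $p=1$. The rank test of \cite{GCK} and \cite{ZET} asks that $\int_0^\pi f\cos jx\,dx\ne0$ for all $j\ge1$.

The sensor $f=1$ fails this test for every $j$. Yet $P_jf\neq0$ for odd $j$, and the functions $\cos jx$ with $j$ odd form an orthogonal basis of $L^2(0,\pi/2)$. So $f$ is gradient $(0,\pi/2)$-strategic.

The sensor $f=\sin x+\sin2x$ passes the test, because $\int_0^\pi\sin kx\cos jx\,dx\neq0$ exactly when $j+k$ is odd. But $\dim X_\omega(f)\le2$, so it is strategic for no $\omega$.

Thus the rank test is neither necessary nor sufficient. The reason is that differentiation does not commute with the projections $P_j$, and that the modal coefficients of a field supported in $\omega$ cannot be prescribed freely. We rely on Proposition~\ref{crit} instead, together with two lemmas.

\begin{lem}[Rado's theorem in defect form; \cite{Rado}, \cite{Welsh}]\label{rado}
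Let $(S_k)_{k\in I}$ be a finite family of subspaces of a finite-dimensional space. Then
\[
\max_{s_k\in S_k}\dim\operatorname{span}\{s_k:k\in I\}=\min_{I'\subseteq I}\Big(\dim\sum_{k\in I'}S_k+|I\setminus I'|\Big).
\]
\end{lem}

\begin{lem}\label{psi}
For each $\delta>0$ there is an even function $\psi$ with
\begin{equation}\label{psib}
C^{-1}e^{-\sqrt{|\kappa|}}\le\psi(\kappa)\le Ce^{-\sqrt{|\kappa|}}\qquad(\kappa\in\R)
\end{equation}
such that the following holds for every polynomial $q$.
\begin{enumerate}
\item[(a)] If $R\ge1$ and $u\in L^2(\Omega)$ vanishes outside a set $S$, then $q(L)\psi(\sqrt L/R)u$ vanishes where $\dist(\cdot,S)>\delta/R$.
\item[(b)] If $y\in V_\omega$, then $q(L)\psi(\sqrt L)y\in L^2(\Omega)$ vanishes where $\dist(\cdot,\omega)>\delta$.
\end{enumerate}
Moreover, for all $y\in H^{-1}(\Omega)$ and $k\ge0$,
\begin{equation}\label{gevrey}
\|L^k\psi(\sqrt L)y\|\le C(4k+2)!\,\|y\|_{-1}.
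\end{equation}
\end{lem}

\begin{proof}
For $\eta>0$ let
\[
\phi(\kappa)=\prod_{l\ge1}\frac{\sin(\eta l^{-3/2}\kappa)}{\eta l^{-3/2}\kappa}.
\]
This is the Fourier transform of a probability measure on $[-3\eta,3\eta]$. Counting the factors with $\eta l^{-3/2}|\kappa|\ge2$ gives $|\phi(\kappa)|\le Ce^{-c|\kappa|^{2/3}}$. Put $\psi=\phi^2*e^{-\sqrt{|\cdot|}}$. The inequality $|\sqrt{|\kappa-t|}-\sqrt{|\kappa|}|\le\sqrt{|t|}$ yields \eqref{psib}. Then \eqref{gevrey} follows from $\kappa^{2k+1}e^{-\sqrt\kappa}\le(4k+2)!$.

The Fourier transform of $\psi$ is smooth and supported in $[-6\eta,6\eta]$. Hence $q(L)\psi(\sqrt L/R)$ is an integral of $\cos(t\sqrt L)$ over $|t|\le6\eta/R$ against a smooth function. By the local energy inequality, $\cos(t\sqrt L)$ propagates supports with speed at most $c_0=\sup|a|^{1/2}$. The choice $6\eta c_0=\delta$ gives (a).

For (b), let $y=Tg$, and let $u\in L^2(\Omega)$ vanish where $\dist(\cdot,\omega)<\delta'$, with $\delta'>\delta$. By (a), $v=q(L)\psi(\sqrt L)u\in H_0^1(\Omega)$ vanishes on an open set containing $\omega$. So $(q(L)\psi(\sqrt L)y,u)=\int_\omega g\cdot\nabla v=0$.
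\end{proof}

\section{Regional strategic sensors}\label{s3}

We now count the sensors needed for a given subregion. Throughout this section $D\subseteq\Omega$ is open and
\begin{equation}\label{collar}
\dist(\omega,\Omega\setminus D)>0 .
\end{equation}
The choice $D=\Omega$ is always allowed, and $\omega$ may touch $\partial\Omega$. The first step shows that cutting off a finite combination of eigenfunctions loses no information.

\begin{lem}\label{cut}
If $F=(F_1,\dots,F_p)\in Y_J^p$ with $J$ finite, then $X_\omega(F)\subseteq X_\omega(1_DF)$.
\end{lem}

\begin{proof}
Let $g\perp X_\omega(1_DF)$ and $y=Tg$, so that $\langle y,P_j(1_DF_i)\rangle=0$ for all $i,j$. Take $\psi$ from Lemma~\ref{psi} with $\delta<\dist(\omega,\Omega\setminus D)$. For every polynomial $q$, the function $w=q(L)\psi(\sqrt L)y$ vanishes outside $D$. Therefore
\[
0=(w,1_DF_i)=(w,F_i)=\sum_{j\in J}q(\mu_j)\psi(\sqrt{\mu_j})\langle y,P_jF_i\rangle .
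\]
The values $q(\mu_j)$, $j\in J$, are arbitrary and $\psi>0$. Hence $g\perp X_\omega(F)$.
\end{proof}

\begin{thm}\label{main}
With $J$ running over the nonempty finite sets of positive integers, put
\begin{equation}\label{count}
p(\omega)=\max\Big\{1,\ \sup_J\Big\lceil\frac{\dim(V_\omega\cap Y_J)}{|J|}\Big\rceil\Big\}\in\{1,2,\dots,\infty\}.
\end{equation}
\begin{enumerate}
\item[(1)] If $p<p(\omega)$, no family of $p$ sensors in $L^2(\Omega)$ is gradient $\omega$-strategic.
\item[(2)] If $p\ge p(\omega)$, the gradient $\omega$-strategic families form a dense $G_\delta$ subset of $(L^2(D))^p$.
\item[(3)] We have $p(\Omega)=\sup_jr_j$, whereas $p(\omega)=1$ whenever $\omega$ is not dense in $\Omega$.
\item[(4)] For each nonempty open $D\subseteq\Omega$, every $f$ in some dense $G_\delta$ subset of $L^2(D)$ is gradient $\omega$-strategic for all $\alpha$, all $b$ and all non-dense $\omega$ satisfying \eqref{collar}.
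\end{enumerate}
\end{thm}

\begin{proof}
(a) \emph{Necessity.} If $p<p(\omega)$, then $\dim(V_\omega\cap Y_J)>p|J|$ for some $J$. The $p|J|$ equations $(y,P_jf_i)=0$, $j\in J$, have a nonzero solution in $V_\omega\cap Y_J$. Its output is zero, which proves (1).

(b) \emph{Sufficiency for finitely many modes.} Let $p\ge p(\omega)$. Fix $N$, and put $[N]=\{1,\dots,N\}$ and $W=V_\omega\cap Y_{[N]}$. We claim that the map
\begin{equation}\label{fin}
W\to\R^{pN},\qquad y\mapsto\big((y,P_j\varphi_i)\big)_{i\le p,\,j\le N},
\end{equation}
is injective for a dense set of $\varphi\in Y_{[N]}^p$.

Let $P_W$ be the orthogonal projection onto $W$. Apply Lemma~\ref{rado} with $I=[p]\times[N]$ and $S_{(i,j)}=P_WY_j$. Given $I'\subseteq I$, let $J$ be the set of those $j\in[N]$ that occur in no pair of $I'$. The orthogonal complement of $\sum_{k\in I'}S_k$ in $W$ is $V_\omega\cap Y_J$, and $|I\setminus I'|\ge p|J|$. Consequently
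\[
\dim\sum_{k\in I'}S_k+|I\setminus I'|\ge\dim W-\dim(V_\omega\cap Y_J)+p|J|\ge\dim W .
\]
So there are $\varphi_{ij}\in Y_j$ whose projections span $W$, and $\varphi_i=\sum_j\varphi_{ij}$ makes \eqref{fin} injective. If $W\ne\{0\}$, some minor of order $\dim W$ of \eqref{fin} is therefore a nonzero polynomial in $\varphi$. The claim follows.

(c) \emph{Sufficiency in general.} For $h\in\mathcal G_\omega$ and $\varepsilon>0$ let
\[
U(h,\varepsilon)=\{f\in(L^2(D))^p:\dist(h,X_\omega(f))<\varepsilon\}.
\]
This set is open, because each finite combination of the fields $\nabla P_jf_i|_\omega$ depends continuously on $f$.

To prove that it is dense, fix $f^0\in(L^2(D))^p$ and $\eta>0$. By (b) there are $N$ and $\varphi\in Y_{[N]}^p$ such that $\|\varphi-f^0\|<\eta$ and \eqref{fin} is injective. The fields
\[
\nabla P_j\varphi_i|_\omega\quad(i\le p,\ j\le N),\qquad \nabla v|_\omega\quad(v\in Y_j,\ j>N)
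\]
span a dense subspace of $\mathcal G_\omega$. Indeed, let $g\in\mathcal G_\omega$ be orthogonal to all of them. The second family gives $Tg\in W$. The first then gives $Tg=0$, so $g=0$.

Hence there is a finite sum $v$ of eigenfunctions with indices $j>N$ such that $h-\nabla v|_\omega$ is at distance less than $\varepsilon$ from the span of the first family. Put
\[
F=(\varphi_1+\theta v,\varphi_2,\dots,\varphi_p),
\]
with $\theta\ne0$ so small that $\|F-f^0\|<\eta$. Since $v$ and $\varphi$ involve different eigenvalues, $X_\omega(F)$ contains both $\nabla v|_\omega$ and the first family. By Lemma~\ref{cut}, $1_DF\in U(h,\varepsilon)$. Also $\|1_DF-f^0\|<\eta$, so $U(h,\varepsilon)$ is dense.

By Proposition~\ref{crit}, the strategic families form the set $\bigcap_{k,l}U(h_k,1/l)$, where $(h_k)$ is dense in $\mathcal G_\omega$. Baire's theorem proves (2).

(d) \emph{Evaluation of $p(\omega)$.} Since $V_\Omega=H^{-1}(\Omega)$, we have $p(\Omega)=\sup r_j$. Suppose that $\omega$ misses an open ball $O\subset\Omega$, and let $y\in V_\omega\cap Y_J$. Then $y=0$ in $O$. Each $P_jy$ equals $q(L)y$ for some polynomial $q$, so it also vanishes in $O$. For Lipschitz coefficients, an eigenfunction vanishing in a ball is zero (unique continuation; see \cite{GL}). Hence $y=0$, and (3) follows.

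Finally, each $\omega$ in (4) is contained in one of the countably many sets
\[
\omega'=\{x\in\Omega:\dist(x,\Omega\setminus D)\ge1/k\}\setminus O,
\]
where $O\subset\Omega$ is a ball with rational center and radius. Then $V_\omega\subseteq V_{\omega'}$. Intersecting the sets given by (2) for those $\omega'$ of positive measure proves (4).
\end{proof}

\begin{rem}
1) Proposition~\ref{crit} and Theorem~\ref{main} also hold for the Caputo system of \cite{ZET}. The function $E_{\alpha,1}$ satisfies \eqref{sector}, and the Laplace transform only acquires the factor $\lambda^{\alpha-1}$.

2) As in \cite{GCK}, the unknown field is assumed to vanish outside $\omega$. Without that assumption, fewer than $\sup r_j$ sensors always miss an eigenfunction, and its gradient vanishes on no ball.
\end{rem}

\section{An approach for stable regional gradient reconstruction}\label{s4}

Theorem~\ref{main} gives no information about noisy data. We now construct a particular sensor for which the error can be estimated. For $s>0$ define
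\[
\mathcal E_s(\varepsilon;f)=\sup\big\{\|\nabla y_0\|:\ y_0\in G_\omega,\ \|y_0\|_{1+s}\le1,\ \|Ky_0\|_{L^1(0,b)}\le\varepsilon\big\}.
\]
Suppose that $y_0\in G_\omega$, $\|y_0\|_{1+s}\le1$, and that the output is known up to an error $\varepsilon$ in $L^1(0,b)$. Any state in the same class that fits the data within $\varepsilon$ then reconstructs $\nabla y_0$ with error at most $2\mathcal E_s(\varepsilon;f)$. No method has worst-case error below $\mathcal E_s(\varepsilon;f)$, since $y_0$ and $-y_0$ in the supremum are both compatible with zero data.

Assume that the compact set $\overline\omega$ lies in an open set $D\subseteq\Omega$. Fix $\delta$ with $0<3\delta<\dist(\omega,\R^n\setminus D)$, take $\psi$ from Lemma~\ref{psi}, and put $D'=\{x:\dist(x,\omega)<2\delta\}$.

We introduce an auxiliary operator. Choose a unit ball $O$ disjoint from $\overline\Omega$, with center $x_0$, and an open ball $\tO\supset\overline\Omega\cup\overline O$. Let $\chi\in C_c^\infty(\Omega)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $D'$. Let $\tL$ be the Dirichlet operator on $\tO$ with coefficient matrix $\chi a+(1-\chi)I$. It agrees with $L$ in $D'$ and with $-\Delta$ in $O$. Let $\tP_\kappa$ be its spectral projection on $[0,\kappa^2]$.

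We use the spectral inequality of Jerison and Lebeau, in the version for Lipschitz coefficients of \cite[Theorem 1]{BM}. For each ball $O'\subset\tO$ there is $C$ such that
\begin{equation}\label{spec}
\|u\|_{L^2(\tO)}\le Ce^{C\kappa}\|u\|_{L^1(O')}\qquad\text{whenever }u=\tP_\kappa u,\ \kappa>0 .
\end{equation}
If $h\in L^2(\tO)$ vanishes in $O$, then $\tL^{-i}h$ is smooth in $O$. Set
\[
\Lambda_{\beta,i}h=\partial^\beta(\tL^{-i}h)(x_0)\quad(i\ge1),\qquad
\mathcal B_m=\{\beta\in\mathbf N_0^n:|\beta|\le m,\ \beta_n\le1\}.
\]
Note that $|\mathcal B_m|\le2(m+1)^{n-1}$. We shall show that $O(R^n)$ of the numbers $\Lambda_{\beta,i}h$ control $h$ up to frequency $R$, and then build one sensor that reads them successively.

\begin{lem}\label{der}
There are $C_1,C_2\ge1$ such that, for all multi-indices $\beta$,
\begin{align}
|\partial^\beta u(x_0)|&\le\beta!\,(C_1/\rho)^{|\beta|+n}e^{\kappa\rho}\|u\| &&\text{if }u=\tP_\kappa u,\ 0<\rho\le1,\label{d1}\\
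|\Lambda_{\beta,i}h|&\le\beta!\,C_2^{|\beta|+i}\|h\| &&\text{if }h=0\text{ in }O,\ i\ge1.\label{d2}
\end{align}
\end{lem}

\begin{proof}
If $U(x,t)$ is harmonic in $O\times\R$, the interior derivative estimates give
\[
|\partial_x^\beta U(x_0,0)|\le\beta!\,(C_1/\rho)^{|\beta|+n}\sup_{|t|\le\rho}\|U(\cdot,t)\|_{L^2(O)} .
\]
For \eqref{d1} take $U=\cosh(t\tL^{1/2})u$. For \eqref{d2} take $\rho=1$ and $U=\sum_{l=0}^{i-1}t^{2l}\tL^{l-i}h/(2l)!$. This function is harmonic in $O\times\R$ because $h=0$ in $O$. For $|t|\le1$ its norm is at most $e\max(1,\|\tL^{-1}\|)^i\|h\|$.
\end{proof}

\begin{lem}\label{key}
There is an integer $\nu>n$ with the following property. If $R\ge2$ is an integer, $m=\nu R$, and $h\in L^2(\tO)$ vanishes in $O$, then
\[
\|\tP_Rh\|\le m^{3m}\max_{\beta\in\mathcal B_m,\ 1\le i\le m}|\Lambda_{\beta,i}h|+e^{-R}\|h\| .
\]
\end{lem}

\begin{proof}
The constants in this proof do not depend on $\nu$ or $R$. Let $r=1/(4C_1)$ and
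\[
[v]=\sum_{|\gamma|\le m}|\partial^\gamma v(x_0)|\,r^{|\gamma|}/\gamma! .
\]
A function $u=\tP_{2R}u$ is real analytic in $O$. By \eqref{d1} with $\rho=1$, its Taylor series gives $|u(x)|\le[u]+C2^{-m}e^{2R}\|u\|$ for $|x-x_0|<r$. Then \eqref{spec} yields $\|u\|\le e^{C_3R}([u]+2^{-m}\|u\|)$. For large $\nu$ the last term is absorbed, and
\begin{equation}\label{low}
\|u\|\le2e^{C_3R}[u].
\end{equation}

Let $v=\tL^{-m}h$, $v_0=\tP_{2R}v$, and $v_l=(\tP_{2^{l+1}R}-\tP_{2^lR})v$ for $l\ge1$. The series $\sum v_l$ converges to $v$ in the domain of $\tL^m$. It therefore converges in $H^{2m}_{loc}(O)\subset C^m(O)$. For $l\ge1$ we have $\|v_l\|\le(2^lR)^{-2m}\|h\|$. So \eqref{d1} with $\rho=2^{-l}$ gives
\[
\sum_{l\ge1}[v_l]\le Ce^{2R}\sum_{l\ge1}2^{l(m+n)}(2^lR)^{-2m}\|h\|\le Ce^{2R}R^{-2m}2^{-m}\|h\| .
\]
Since $\|\tP_Rh\|\le R^{2m}\|v_0\|$, applying \eqref{low} to $v_0$ shows that
\begin{equation}\label{mid}
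\|\tP_Rh\|\le2e^{C_3R}\big(R^{2m}[v]+Ce^{2R}2^{-m}\|h\|\big).
\end{equation}

Now substitute $\partial_n^2=\Delta-\sum_{k<n}\partial_k^2$ repeatedly. For $|\gamma|\le m$ this writes $\partial^\gamma$ as a sum of at most $n^{|\gamma|}$ terms $\pm\partial^\beta\Delta^l$, with $\beta\in\mathcal B_m$ and $l\le m/2$. Moreover $\partial^\beta\Delta^lv(x_0)=\pm\Lambda_{\beta,m-l}h$. Hence $[v]\le e^{n^2r}\max|\Lambda_{\beta,i}h|$. Insert this in \eqref{mid} and take $\nu$ large.
\end{proof}

\begin{lem}\label{sensor}
There is $F\in L^2(D')$ such that $f=\psi(\sqrt L)F$ has compact support in $D$ and satisfies
\begin{equation}\label{mom}
\|\Pi_Ry\|_{-1}\le e^{CR^n\log R}\max_{0\le k\le CR^n}|\langle y,L^kf\rangle|+Ce^{-\sqrt R}\|y\|_{-1}
\end{equation}
for all $y\in V_\omega$ and all real $R\ge2$.
\end{lem}

\begin{proof}
(a) \emph{Construction.} List all pairs $(R,\beta)$ with $R\in\{2,4,8,\dots\}$ and $\beta\in\mathcal B_{\nu R}$ as $(R_c,\beta_c)_{c\ge1}$, with $R_c$ nondecreasing. Put $m_c=\nu R_c$, $N_0=0$ and $N_c=m_1+\dots+m_c$. Let $h\in L^2(D')$, extended by zero. If $d>c\ge0$ and $1\le i\le2(N_d-N_c)$, then \eqref{d2} gives
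\[
|\Lambda_{\beta_d,i}h|\le m_d^{m_d}C_2^{3(N_d-N_c)}\|h\|\le\prod_{c<l\le d}m_l^{C_4m_l}\,\|h\|,
\]
where $C_4=1+3\log_2C_2$. Define $w_0=1$ and $w_c=\prod_{l\le c}m_l^{-(C_4+4)m_l}$. In the same range of indices,
\begin{equation}\label{tail}
\frac{w_d}{w_c}|\Lambda_{\beta_d,i}h|\le\prod_{c<l\le d}m_l^{-4m_l}\,\|h\| .
\end{equation}
The case $c=0$ shows that the formula
\begin{equation}\label{F}
(F,h)=\sum_{d\ge1}w_d\,\Lambda_{\beta_d,N_d}h\qquad(h\in L^2(D'))
\end{equation}
defines an element $F\in L^2(D')$. By Lemma~\ref{psi}(a), $f=\psi(\sqrt L)F$ is supported within distance $3\delta$ of $\omega$.

(b) \emph{Reading the functionals.} Let $y\in V_\omega$ and $h=\psi(\sqrt L)y$. By Lemma~\ref{psi}(b), all $L^kh$ are supported in one compact subset of $D'$. The two operators agree there, so $h$ lies in the domain of every $\tL^k$, and $\tL^kh=L^kh$. We insert $\tL^kh$ in \eqref{F}. The terms with $N_d\le k$ vanish, because $\tL^{k-N_d}h=0$ in $O$. Thus
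\[
\langle y,L^kf\rangle=(F,\tL^kh)=\sum_{d:\,N_d>k}w_d\,\Lambda_{\beta_d,N_d-k}h .
\]
Take $k=N_c-i$ with $1\le i\le m_c$. The first term of the sum is $w_c\Lambda_{\beta_c,i}h$. For $d>c$ we have $N_d-k\le2(N_d-N_c)$, so \eqref{tail} gives
\begin{equation}\label{read}
\big|w_c^{-1}\langle y,L^{N_c-i}f\rangle-\Lambda_{\beta_c,i}h\big|\le2m_c^{-4m_c}\|h\| .
\end{equation}

Let $R\geq2$ be a power of two. If $R_c=R$, then summing over the powers of two $R'\le R$ gives
\[
N_c\le\sum_{R'\le R}\nu R'\,|\mathcal B_{\nu R'}|\le CR^n,\qquad w_c^{-1}\le(\nu R)^{(C_4+4)N_c}\le e^{CR^n\log R}.
\]
Lemma~\ref{key} and \eqref{read} now yield
\begin{equation}\label{lowh}
\|\tP_Rh\|\le e^{CR^n\log R}\max_{k\le CR^n}|\langle y,L^kf\rangle|+3e^{-R}\|h\| .
\end{equation}

(c) \emph{Return to $y$.} By \eqref{gevrey}, $\|h\|\le C\|y\|_{-1}$. With $k=\lfloor\sqrt R/8\rfloor$, the same bound gives
\[
\|(I-\tP_R)h\|\le R^{-2k}\|L^kh\|\le CR\,16^{-k}\|y\|_{-1}\le Ce^{-\sqrt R/3}\|y\|_{-1}.
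\]
Together with \eqref{lowh}, this shows that for every power of two $R\ge2$,
\[
\|h\|\le e^{CR^n\log R}\max_{k\le CR^n}|\langle y,L^kf\rangle|+Ce^{-\sqrt R/3}\|y\|_{-1}.
\]
For arbitrary real $R\ge2$, \eqref{psib} gives $\|\Pi_Ry\|_{-1}\le Ce^{\sqrt R}\|h\|$. Applying the last display with the power of two in $[36R,72R)$ proves \eqref{mom}.
\end{proof}

\begin{thm}\label{upper}
Let $D\subseteq\Omega$ be open and $\overline\omega\subset D$. The sensor $f$ of Lemma~\ref{sensor}, which does not depend on $\alpha$, $b$ or $s$, is gradient $\omega$-strategic. For all $\alpha\in(0,1]$, $b>0$ and $s>0$ there is $C$ such that, for all small $\varepsilon>0$,
\[
\mathcal E_s(\varepsilon;f)\le C\Big(\frac{\sigma}{\log\sigma}\Big)^{-s/n},\qquad\sigma=\log\frac1\varepsilon .
\]
\end{thm}

\begin{proof}
If $y\in V_\omega$ and all $\langle y,P_jf\rangle$ vanish, then so do all $\langle y,L^kf\rangle$. Letting $R\to\infty$ in \eqref{mom} gives $y=0$. So $f$ is strategic.

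Let $y_0\in G_\omega$, $z=Ky_0$ and $Z(\tau)=(y_0,E_{\alpha,\alpha}(-\tau L)f)$. Then $z(t)=t^{\alpha-1}Z(t^\alpha)$, so $\|Z\|_{L^1(0,b^\alpha)}=\alpha\|z\|_{L^1(0,b)}$. For an integer $M\ge2$, \eqref{taylor} and \eqref{gevrey} give
\[
\Big|Z(\tau)-\sum_{k<2M}\frac{(-\tau)^k(y_0,L^kf)}{\Gamma(\alpha k+\alpha)}\Big|\le C(8M+2)!\,\tau^{2M}\|y_0\| .
\]
A polynomial $Q=\sum_{k<2M}q_k\tau^k$ satisfies $|q_k|\eta^k\le C^M\eta^{-1}\|Q\|_{L^1(0,\eta)}$ for $\eta>0$. To see this, scale to $\eta=1$ and expand in shifted Legendre polynomials. The one of degree $l$ is bounded by $1$ on $[0,1]$, has squared norm $1/(2l+1)$, and has coefficients of modulus at most $6^l$. Hence, for $0<\eta\le\min(1,b^\alpha)$,
\begin{equation}\label{data}
\max_{k\le M}|(y_0,L^kf)|\le M^{CM}\big(\eta^{-M-1}\|z\|_{L^1(0,b)}+\eta^M\|y_0\|\big).
\end{equation}

Apply \eqref{mom} to $y=Ly_0\in V_\omega$, for which $\langle y,L^kf\rangle=(y_0,L^{k+1}f)$. Use \eqref{data} with $M=\lceil CR^n\rceil+1$, where $C\ge1$ is the constant in \eqref{mom}, and with $\eta=\min(1,b^\alpha)M^{-\theta}$. For a large fixed $\theta$, the second term in \eqref{data} contributes at most $e^{-R}\|y_0\|$. We obtain
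\[
\|\Pi_Ry_0\|_1\le e^{C_5R^n\log R}\|z\|_{L^1(0,b)}+Ce^{-\sqrt R}\|y_0\|_1 .
\]
Since $\|(I-\Pi_R)y_0\|_1\le R^{-s}\|y_0\|_{1+s}$, it follows that
\[
\mathcal E_s(\varepsilon;f)\le C\big(e^{C_5R^n\log R-\sigma}+R^{-s}\big)\qquad(R\ge2).
\]
Choose $R=c(\sigma/\log\sigma)^{1/n}$ with $c>0$ so small that $C_5R^n\log R\le\sigma/2$.
\end{proof}

Additional sensors cannot improve the exponent.

\begin{thm}\label{lower}
Let $\omega\subseteq\Omega$ contain a ball. For all $\alpha\in(0,1]$, $b,s>0$ and every finite family $f\in(L^2(\Omega))^p$ there is $c>0$ such that, for all small $\varepsilon>0$,
\[
\mathcal E_s(\varepsilon;f)\ge c\,(\sigma\log\sigma)^{-s/n},\qquad\sigma=\log\frac1\varepsilon .
\]
\end{thm}

\begin{proof}
Take $\psi$ from Lemma~\ref{psi} with $\delta=1$. For large $R$, the set $\omega$ contains at least $cR^n$ disjoint balls of radius $3/R$, with centers $x_l$. Fix a nonzero smooth function $\chi_0$ supported in the unit ball. Let $\varphi$ lie in the span of the functions $\chi_0(R(x-x_l))$, and put $u=\psi(\sqrt L/R)\varphi$. Then $u$ is supported in the concentric closed balls of radius $2/R$, so $u\in G_\omega$.

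We have $\|\varphi\|_1\le C_6R\|\varphi\|$, hence $\|\Pi_{2C_6R}\varphi\|^2\ge\frac34\|\varphi\|^2$. By \eqref{psib}, $\|u\|\ge c\|\varphi\|$. Poincar\'e's inequality on each ball and \eqref{psib} give
\begin{equation}\label{u}
\|\nabla u\|\ge cR\|\varphi\|,\qquad\|u\|_{1+s}\le C_7R^{1+s}\|\varphi\| .
\end{equation}

Let $m=\lceil2\sigma\rceil$, and let $N$ be the least positive integer with $2^N\mu_1\ge\sigma^{12}$. Put $I_l=[2^l\mu_1,2^{l+1}\mu_1)$. Impose the linear conditions
\begin{equation}\label{cond}
(u,L^k1_{I_l}(L)f_i)=0\qquad(0\le k<m,\ 0\le l<N,\ 1\le i\le p).
\end{equation}
There are at most $C\sigma\log\sigma$ of them. With $R=C_8(\sigma\log\sigma)^{1/n}$ and $C_8$ large, they have a solution $\varphi\ne0$.

If $\bar\mu$ is the midpoint of $I_l$, then $|\mu-\bar\mu|\le\bar\mu/3$ on $I_l$, and the disc $|\mu-\bar\mu|\le2\bar\mu/3$ lies in the sector of \eqref{sector}. By Cauchy's estimates, $E_{\alpha,\alpha}(-\tau\mu)$ differs on $I_l$ by at most $C2^{-m}$ from a polynomial in $\mu$ of degree less than $m$. The constant is uniform in $\tau>0$ and $l$. By \eqref{cond}, these polynomials contribute nothing to the output.

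For large $\sigma$ we have $R\le\sigma^2$, so $\psi(\sqrt\mu/R)\le Ce^{-\sigma^2}$ for $\mu\ge2^N\mu_1$. Therefore
\[
|(u,E_{\alpha,\alpha}(-\tau L)f_i)|\le C(2^{-m}+e^{-\sigma^2})\|\varphi\|\le C4^{-\sigma}\|\varphi\|\qquad(\tau>0).
\]
The state $y_0=u/(C_7R^{1+s}\|\varphi\|)$ thus satisfies $\|Ky_0\|_{L^1(0,b)}\le C4^{-\sigma}\le\varepsilon$ for large $\sigma$. By \eqref{u}, $\|y_0\|_{1+s}\le1$ and $\|\nabla y_0\|\ge cR^{-s}$.
\end{proof}

\section{Applications}\label{s5}

In this section $n=2$ and $L=-\Delta$. The first two cases concern the square $\Omega=(0,1)^2$, which is also the domain used in \cite{GCK}. Its eigenvalues $\pi^2(k^2+l^2)$ have unbounded multiplicities, so $p(\Omega)=\infty$.

\medskip\noindent\textbf{Case 1. A sensor in closed form}

\begin{prop}
Let $D$ be an open subset of the square and let
\[
F(x)=\exp\big(e^{x_1}+e^{2^{1/4}x_2}\big).
\]
Then $f=1_DF$ is gradient $\omega$-strategic for every $\omega$ with $\overline\omega\subset D$.
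\end{prop}

\begin{proof}
Let $y\in V_\omega$ satisfy $\langle y,P_jf\rangle=0$ for all $j$. Take $\delta$ small in Lemma~\ref{psi}. Then $h=\psi(\sqrt L)y$ belongs to $C_c^\infty(D)$, and $(\Delta^kh,F)=0$ for all $k\ge0$.

Write $F=\sum_{\gamma\in\mathbf N_0^2}e_\gamma/\gamma!$, where $e_\gamma=\exp(\gamma_1x_1+2^{1/4}\gamma_2x_2)$. We have $\Delta e_\gamma=\theta_\gamma e_\gamma$, and the numbers $\theta_\gamma=\gamma_1^2+\sqrt2\,\gamma_2^2$ are distinct. The coefficients $c_\gamma=(h,e_\gamma)/\gamma!$ satisfy $|c_\gamma|\le C^{1+|\gamma|}/\gamma!$ and $\sum c_\gamma\theta_\gamma^k=0$ for all $k$.

By absolute convergence, $\sum c_\gamma\cos(t\sqrt{\theta_\gamma})=0$ for all real $t$. Taking mean values in $t$ against each cosine gives $c_\gamma=0$. The functions $e_\gamma$ span an algebra that contains the constants and separates points. So $h=0$ by the Stone--Weierstrass theorem, and hence $y=0$.
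\end{proof}

\noindent\textbf{Case 2. A small dense subregion}

Removing any small disc from the square lowers the number of sensors from infinity to one. Removing a set of almost full measure need not lower it at all.

\begin{prop}
The square contains open sets $\omega$ of arbitrarily small area with $p(\omega)=\infty$.
\end{prop}

\begin{proof}
Alberti's theorem \cite{Alberti} states that a bounded Borel vector field on $\Omega$ coincides, outside an open set of arbitrarily small measure, with the gradient of some $u\in C^1(\Omega)$ having bounded gradient. Let $(\xi_k)$ be a basis of eigenfunctions and let $\eta>0$. We obtain $u_k$ and open sets $U_k$ with $|U_k|<2^{-k}\eta$ such that
\[
g_k=\nabla\xi_k-(-\partial_2u_k,\partial_1u_k)
\]
vanishes outside $U_k$. Put $\omega=\bigcup U_k$. The subtracted field is divergence free, so $Tg_k=L\xi_k$. Hence $V_\omega$ contains every $Y_j$, and \eqref{count} gives $p(\omega)=\infty$.
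\end{proof}

\noindent\textbf{Case 3. A sensor confined to the subregion}

The margin in \eqref{collar} may be arbitrarily thin, but in general it cannot be removed.

\begin{prop}
Let $\Omega$ be a disc centered at the origin and let $\omega$ be a smaller concentric disc. No single sensor $f\in L^2(\omega)$ is gradient $\omega$-strategic.
\end{prop}

\begin{proof}
The operator $\partial_\theta=x_1\partial_2-x_2\partial_1$ maps each $Y_j$ to itself and is skew-symmetric there. For $u\in L^2(\omega)$ put $y=T(-x_2u,x_1u)$. Then $\langle y,P_jf\rangle=(u,\partial_\theta P_jf)$, and $y=0$ only if $u$ is radial.

If $f$ is not radial, take $u=f$; then $\langle y,P_jf\rangle=(P_jf,\partial_\theta P_jf)=0$ for all $j$. If $f$ is radial, then $\partial_\theta P_jf=0$, and any non-radial $u$ will do.
\end{proof}

\section{Conclusions}

We have found the least number of zone sensors for regional gradient observability of time fractional diffusion systems. Eigenvalue multiplicities are no obstacle unless the subregion is dense. For an open interior subregion, one sensor supported near it already attains the best stability exponent available to any finite family of zone sensors.

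Some questions remain open. The bounds of Theorems~\ref{upper} and~\ref{lower} differ by the factor $(\log\log\frac1\varepsilon)^{2s/n}$, and Theorem~\ref{upper} does not cover subregions that touch $\partial\Omega$. We have also not determined the least number of pointwise sensors, or of zone sensors placed away from $\omega$.

\end{document}
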